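# Finite-Budget Limits of Bias-Variance Balancing When the Order of the Bias Lies in an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam, Zhang and Zhang showed that weighted combinations of biased simulation runs beat the sample average asymptotically, with a risk ratio that can be made arbitrarily small by inflating the tuning parameter. We determine how much can be guaranteed at a given budget $n$, with no cap on the tuning parameter. We assume that the bias keeps one sign and has log-log slope in a known interval $[p,P]\subset(0,\infty)$, and that the noise decays at least at a known order. Among weighted estimators, the minimax ratio of mean square errors is then an explicit constant $\rho<1$, up to a rounding factor $n/(n-2)$. It is attained by mixing a sample average with a Richardson extrapolation, using three parameter values. No sequential or nonlinear procedure can go below an explicit fraction of $\rho$, and this fraction tends to $4/5$ as the interval shrinks. The constant $\rho$ itself bounds all procedures in two extensions. In one, the bias has components of both signs and the baseline gets no credit for their cancellation. In the other, the output is a vector satisfying the assumption in an unknown orthonormal basis, and the dimension tends to infinity. If either end of the interval is removed, no procedure has worst-case ratio below 1.

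## 1. Introduction

Suppose that a target $\theta$ is accessible through simulation runs of the form
$$\hat\theta(\delta)=\theta+b(\delta)+v(\delta),\tag{1}$$
where $\delta>0$ is a tuning parameter, $b(\delta)$ is the bias and $v(\delta)$ is centered noise. Raising $\delta$ raises the bias and lowers the noise, as in finite-difference gradient estimation. The conventional estimator averages $n$ runs at one value $\delta_0$.

Lam, Zhang and Zhang (2023), henceforth LZZ, compare other estimators with this baseline through the ratio of mean square errors (MSEs). They assume $b(\delta)=B\delta^{q_1}+o(\delta^{q_1})$ and noise of order $\delta^{-q}$. They weight runs made along a decreasing sequence of parameters, which may be inflated by at most a factor $K$. Their asymptotic minimax risk ratio (AMRR) is
$$\frac{q_1}{q_1+q}\,K^{-2q}.\tag{2}$$
For central differences this is $0.67$ at $K=1$ and $0.17$ at $K=2$.

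The value (2) tends to zero as $K$ grows. LZZ caution that this limit is uninformative in practice, and their experiments deteriorate at $K=3$ and $K=4$. Because the budget tends to infinity with the model held fixed, the criterion charges nothing for a departure of $b$ from a pure power. It therefore does not say how large an improvement can be guaranteed at a given budget, or how much inflation is appropriate.

We study both questions by letting the adversary choose the model after seeing $n$, and by removing the cap. In place of an asymptotic expansion, we assume that the *local order* $\delta b'(\delta)/b(\delta)$ stays in an interval $[p,P]$, within which it may vary arbitrarily. The answer is expressed through
$$H=\frac12\min_{L>1}\ \frac{L^P-L^p}{L^p-1}\left(\frac{L^p+L^{-q}}{L^p-1}\right)^{P/q},\qquad \rho=\left(\frac{H}{1+H}\right)^{2q/(P+q)}.\tag{3}$$
Our results are as follows.

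1. Over all weighted estimators, the minimax ratio at any budget $n\ge3$ lies between $\rho$ and $\rho n/(n-2)$. Three parameter values suffice (Theorem 1).
2. Every procedure, however it samples and combines its runs, has worst-case ratio at least an explicit fraction of $\rho$. If the bias may have components of both signs, and the baseline is charged for their total size, the lower bound is $\rho$ itself (Theorem 2).
3. Both $p>0$ and $P<\infty$ are necessary for a worst-case ratio below 1 (Proposition 1).
4. The weighted value $\rho$ and the fractional lower bound also hold for the fixed-model criterion of LZZ over our class, when $p<q_1<P$ (Theorem 3).
5. For vector outputs that satisfy the assumption in an unknown orthonormal basis, the minimax ratio over all procedures tends to $\rho$ as the dimension and the budget grow (Theorem 4).

For example, take central differences with local order in $[1.9,2.1]$. Our estimator guarantees a ratio of $0.316$, up to the rounding factor, for every $\delta_0$. No procedure can guarantee less than $0.227$, so the value $0.17$ is out of reach. For a narrow interval around $q_1$, the best possible ratio has order $(P-p)^{2q/(q_1+q)}$. The attainable gain is thus set by how accurately the order of the bias is known.

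Section 2 reviews related work, and Section 3 gives the setting. Section 4 solves the problem for weighted estimators. Section 5 treats general procedures, and Section 6 treats vector outputs. Section 7 concludes. The proofs are in the Appendix.

## 2. Related Literature

The rates for tuning (1) go back to Fox and Glynn (1989), Glynn and Whitt (1992) and Zazanis and Suri (1993). The ratio criterion against a user-chosen baseline comes from LZZ, as does the principle of reducing squared bias and variance by a common factor.

Lam, Li and Zhang (2020) study the worst-case MSE itself, under a known bound on the Taylor remainder. In one dimension they show that a tuned central difference is minimax among linear estimators, and within a constant of minimax among nonlinear estimators on fixed designs. Li, Lam and Peng (2026) choose $\delta_0$ from a small pilot sample and asymptotically match the best-tuned sample average. Liang et al. (2024) also reuse the pilot runs. Our guarantee is of a different kind: it compares two estimators model by model at a finite budget. It also improves a pilot-tuned average by the same factor (Corollary 2), and our lower bounds cover pilot-based methods.

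Richardson extrapolation with optimized sample allocation is standard in simulation; see Lemaire and Pagès (2017). Bracketing a limit between approximations with errors of opposite signs is classical in numerical analysis (Bulirsch and Stoer 1966). Our estimator combines these two ideas. What is new is the calibration and its optimality. Two-sided power bounds of the type we assume are familiar from the theory of regular variation (Bingham et al. 1987).

Our lower bounds follow the hardest-subfamily approach to linear functionals (Donoho 1994). We build the hardest family by the extension formula of McShane (1934), in logarithmic coordinates. We then apply the bounded normal mean theorem of Donoho, Liu and MacGibbon (1990) and the van Trees inequality (Gill and Levit 1995). The optimality of linear rules in high dimension is in the spirit of Pinsker (1980). Brown, Low and Zhao (1997) explain why fixed-model asymptotics can be optimistic in nonparametric problems. Our fixed-model bound uses a gliding-hump argument, a standard device in that setting.

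## 3. Background and Problem Setting

Fix $0<p<P<\infty$ and $q>0$, where $q$ is the $q_2$ of LZZ. Let $\mathcal C=\mathcal C(p,P)$ be the set of functions $b:(0,\infty)\to[0,\infty)$ such that
$$b(\delta)/\delta^p\ \text{ is nondecreasing},\qquad b(\delta)/\delta^P\ \text{ is nonincreasing}.\tag{4}$$
Its nonzero members are the positive, locally Lipschitz functions with local order in $[p,P]$ almost everywhere. The set $\mathcal C$ is a convex cone. It is closed under pointwise limits and suprema, when these are finite.

**Assumption 1.**

1. Either $b\in\mathcal C$ or $-b\in\mathcal C$.
2. The noise has mean zero and standard deviation $s(\delta)\in(0,\infty)$, and $\delta^qs(\delta)$ is nonincreasing.

The sign and size of the bias, and the size of the noise, are unknown. Any sum $\sum_iB_i\delta^{r_i}$ with $r_i\in[p,P]$ and coefficients of one sign satisfies part 1.

For the central difference of a $C^3$ function $f$ at $z$, put $F(y)=f'''(z+y)+f'''(z-y)$. Taylor's formula gives
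$$b(\delta)=\frac1{4\delta}\int_0^\delta(\delta-y)^2F(y)\,dy,\qquad \delta b'(\delta)=\frac1{4\delta}\int_0^\delta(\delta^2-y^2)F(y)\,dy.$$
If $F$ keeps its sign and varies by at most a factor $\Gamma$ on $[0,\bar\delta]$, the local order therefore lies in $[2/\Gamma,2\Gamma]$ for $\delta\le\bar\delta$. Independent evaluation noise of constant variance gives part 2 with $q=1$.

The baseline averages $n$ independent runs at $\delta_0$, so its error is
$$\mathrm{MSE}_0=b(\delta_0)^2+s(\delta_0)^2/n.$$
A *procedure* makes at most $n$ runs and returns an estimate, whose error we denote by $\mathrm{MSE}_1$. It knows $n,\delta_0,p,P,q$. It may randomize, and it may choose each parameter from the earlier outputs. Given its parameter, each run is independent of the past. A *weighted estimator* is a procedure of the form $\sum_{j\le n}w_j\hat\theta_j(\delta_j)$, with arbitrary deterministic $w_j\in\mathbb R$ and $\delta_j>0$.

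We define the finite-budget minimax risk ratios
$$R_n^{\rm w}=\inf_{\text{weighted}}\ \sup_{\text{models}}\frac{\mathrm{MSE}_1}{\mathrm{MSE}_0},\qquad R_n^{\rm all}=\inf_{\text{procedures}}\ \sup_{\text{models}}\frac{\mathrm{MSE}_1}{\mathrm{MSE}_0},$$
where the suprema run over all $\theta$, $b$ and noise laws satisfying Assumption 1.

Taking the supremum before the limit matters. Consider the LZZ estimator with $q_1=p$ and $K\ge1$, and put $\alpha=1/(2(p+q))$. By the asymptotics of its weights (Section 5.1 of the arXiv version), a term $\delta^P$ in $b$ contributes order $n^{-\alpha p}/\log n$ to its bias. The same term contributes only order $n^{-\alpha P}$ to the bias of the baseline. Hence its worst-case ratio over $b=B_1\delta^p+B_2\delta^P$, with $B_1,B_2>0$, tends to infinity with $n$.

## 4. Optimal Weighted Estimators

### 4.1. The Minimax Ratio and a Three-Point Scheme

For $L>1$ write
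$$c(L)=\frac{L^P-L^p}{L^p-1},\qquad g(L)=\frac{L^p+L^{-q}}{L^p-1}.$$
The product $cg^{P/q}$ diverges at both ends of $(1,\infty)$, so the minimum in (3) is attained. From now on $L$ denotes a minimizer. Set
$$a=\frac H{1+H},\qquad K_*=a^{-1/(P+q)},\qquad\text{so that }\ \rho=K_*^{-2q}<1.$$

The scheme uses the parameters $x_i\delta_0$, where
$$x_1=K_*,\qquad x_2=K_*\,g(L)^{1/q},\qquad x_3=Lx_2.$$
With $\bar Y_i$ the average of the runs at $x_i\delta_0$, it returns
$$\hat\theta^*=a\,\bar Y_1+(1-a)\,\frac{L^p\bar Y_2-\bar Y_3}{L^p-1}.\tag{5}$$
Write (5) as $\sum_iw_i^*\bar Y_i$. The number of runs at $x_i\delta_0$ is $\lceil(n-2)\pi_i\rceil$, where $\pi_i=K_*^q|w_i^*|x_i^{-q}$.

**Theorem 1.** *Under Assumption 1, for every $\delta_0>0$ and $n\ge3$,*
$$\rho\ \le\ R_n^{\rm w}\ \le\ \frac{n}{n-2}\,\rho.$$
*The estimator (5) uses at most $n$ runs and satisfies*
$$(E\hat\theta^*-\theta)^2\le\rho\,b(\delta_0)^2,\qquad \operatorname{Var}\hat\theta^*\le\rho\,\frac{s(\delta_0)^2}{n-2}.\tag{6}$$
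*For (6), Assumption 1 is needed only on $[\delta_0,x_3\delta_0]$.*

Thus (5) strictly beats the baseline on every model in the class once $n>2/(1-\rho)$. The ratio has the form $K^{-2q}$, as in (2), but the inflation factor is now determined by the problem.

**Corollary 1.** *Let $[p,P]$ shrink to a point $q_1>0$ that it contains. Then*
$$\rho\sim\big(H_0(P-p)\big)^{2q/(q_1+q)},\qquad H_0=\frac12\min_{\Lambda>1}\frac{\log\Lambda}{1-\Lambda^{-q_1}}\left(\frac{\Lambda^{q_1}+\Lambda^{-q}}{\Lambda^{q_1}-1}\right)^{q_1/q}.$$

For central differences, $H_0\approx0.84$ and $\rho\approx0.89\,(P-p)^{2/3}$.

Because (6) holds at every $\delta_0$, it also applies when $\delta_0$ is chosen from data.

**Corollary 2.** *Under Assumption 1, consider any method that selects a parameter from pilot runs and then averages $n'\ge3$ fresh runs at that parameter. Replacing the final average by (5) multiplies the MSE by at most $\rho n'/(n'-2)$.*

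This covers the near-oracle method of Li, Lam and Peng (2026), on models satisfying Assumption 1.

Table 1 gives numerical values. Some cases have closed forms. With $q=1$, the interval $[2,4]$ gives $H=8$ and $\rho=(8/9)^{2/5}$. The interval $[1,2]$ gives $H=4$ and $\rho=(4/5)^{2/3}$.

**Table 1.** Central differences ($q=1$). The last column is the bound of Theorem 2, part 1, rounded down.

| $[p,P]$ | $a$ | $K_*$ | $x_3$ | $\rho$ | Lower bound for all procedures |
|---|---|---|---|---|---|
| $[1.99,2.01]$ | 0.017 | 3.89 | 14 | 0.066 | 0.052 |
| $[1.95,2.05]$ | 0.084 | 2.25 | 8.2 | 0.197 | 0.149 |
| $[1.9,2.1]$ | 0.168 | 1.78 | 6.5 | 0.316 | 0.227 |
| $[1.75,2.25]$ | 0.405 | 1.32 | 5.0 | 0.573 | 0.362 |
| $[1.5,2.5]$ | 0.711 | 1.10 | 4.5 | 0.823 | 0.454 |
| $[2,4]$ | 0.889 | 1.02 | 3.3 | 0.954 | 0.550 |

### 4.2. Balancing Biases of Opposite Signs

The second term of (5) is a Richardson extrapolation for the lowest admissible order $p$. It can only overcorrect, so its bias is zero or opposite in sign to $b$. The first term has the sign of $b$. The two biases therefore never reinforce each other.

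The choice of $x_2$ makes the two terms equally noisy per unit of budget. The choice of $a$ equalizes the largest positive and negative biases of the mixture. Up to rounding, the result has at most the variance bound of a sample average at $K_*\delta_0$, and at most $a$ times its bias. The inflation $K_*$ then spreads this gain evenly between bias and variance.

The lower bound comes from two bias functions in $\mathcal C$ whose difference imitates a shift of $\theta$, to within a fixed multiple of the noise level, at every $\delta$ simultaneously. No choice of parameters separates them well. For this reason the same pair also limits sequential procedures.

## 5. General Procedures

### 5.1. Lower Bounds at a Finite Budget

We also consider a larger class, in which the bias is a finite sum $b=\sum_ib_i$ with each $b_i$ or $-b_i$ in $\mathcal C$. This includes all sums $\sum_iB_i\delta^{r_i}$ with $r_i\in[p,P]$, whatever the signs. The components may cancel by accident at $\delta_0$. For this class we therefore use the benchmark
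$$\mathrm{MSE}_0^+=\Big(\sum_i|b_i(\delta_0)|\Big)^2+\frac{s(\delta_0)^2}n,$$
which equals $\mathrm{MSE}_0$ when the signs agree. The noise assumption is unchanged.

**Theorem 2.** *Let $\delta_0>0$ and $n\ge3$.*

1. *Under Assumption 1,*
$$R_n^{\rm all}\ \ge\ \rho_-:=\frac45\Big(1+\frac{aq}{P+q}\Big)^{-2}\rho.$$
2. *Over the class with several components,*
$$\rho\ \le\ \inf_{\rm procedures}\ \sup_{\rm models}\frac{\mathrm{MSE}_1}{\mathrm{MSE}_0^+}\ \le\ \frac n{n-2}\,\rho,$$
*and (5) achieves the upper bound.*

In part 2, sequential sampling and nonlinear processing gain nothing beyond the rounding factor. In part 1, $a\to0$ as the interval shrinks, so they can gain at most about 20% for narrow intervals.

**Remark 1.** Fix any $q_1\in[p,P]$. The lower bounds in Theorems 1 and 2 still hold if the noise is Gaussian with known variance and the bias must equal $B\delta^{q_1}$, with $B\neq0$, near zero. They therefore hold within the model class of LZZ.

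Neither half of (4) can be dropped.

**Proposition 1.** *Suppose that $p=0$ in (4), or that the second condition in (4) is removed. Then $R_n^{\rm all}=1$ for every $n$.*

### 5.2. The Asymptotic Minimax Risk Ratio

The lower bounds do not depend on allowing the model to change with $n$. As in LZZ, let $\delta_0=dn^{-1/(2(q_1+q))}$, and evaluate a sequence of procedures by
$$\sup_{\rm models}\ \limsup_{n\to\infty}\frac{\mathrm{MSE}_1}{\mathrm{MSE}_0}.\tag{7}$$

**Theorem 3.** *Let $p<q_1<P$ and $d>0$, and take the supremum in (7) over the models satisfying Assumption 1. The minimum of (7) over sequences of weighted estimators equals $\rho$. For every sequence of procedures, (7) is at least $\rho_-$.*

This is consistent with (2), since Assumption 1 does not require $b(\delta)/\delta^{q_1}$ to converge. Once the local order may keep fluctuating in an interval around $q_1$, however narrow, the AMRR stays bounded away from zero under any amount of inflation.

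## 6. Multivariate Generalizations

Let the outputs lie in $\mathbb R^m$, and measure error by the squared Euclidean norm.

**Assumption 2.** In some orthonormal basis, unknown to the procedure, each coordinate of $b$ or its negative lies in $\mathcal C$. Part 2 of Assumption 1 holds with $s(\delta)^2=E\|v(\delta)\|^2$.

Let $R^{\rm all}_{n,m}$ be the minimax value of $\mathrm{MSE}_1/\mathrm{MSE}_0$ over all procedures. The denominator here is the true error of the baseline.

**Theorem 4.** *Under Assumption 2, for $m\ge2$ and $n\ge3$,*
$$\max\left\{\frac45,\ \frac{m-1}{(\sqrt{m+1}+\sqrt2)^2}\right\}\rho\ \le\ R^{\rm all}_{n,m}\ \le\ \frac n{n-2}\,\rho,$$
*and (5) achieves the upper bound. In particular, $R^{\rm all}_{n,m}\to\rho$ as $n,m\to\infty$.*

## 7. Conclusion

When the local order of the bias lies in a compact subinterval of $(0,\infty)$, the sample average can be beaten uniformly at every budget $n>2/(1-\rho)$. Up to rounding, the best factor for weighted estimators is (3). The same factor is optimal among all procedures in the setting of Theorem 2, part 2, and in the high-dimensional limit of Theorem 4.

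For a scalar bias of one sign, we have only shown that the value over all procedures lies between $\rho_-$ and $\rho n/(n-2)$. Its exact value remains open. So does the corresponding problem when runs at different parameters can be coupled.

## Appendix A. Proofs for Section 4

We write the bias and the noise as functions of $x=\delta/\delta_0$. This rescaling preserves $\mathcal C$.

**Proof of Theorem 1, upper bound.** Since $g(L)>1$, we have $1<x_1<x_2<x_3$. By symmetry, assume $b\in\mathcal C$. Then $L^pb(x_2)\le b(x_3)\le L^Pb(x_2)$ and $b(x_2)\le g(L)^{P/q}b(x_1)$. Hence
$$0\ \ge\ \frac{L^pb(x_2)-b(x_3)}{L^p-1}\ \ge\ -c(L)\,b(x_2)\ \ge\ -2H\,b(x_1).$$
The weights in (5) sum to one, and $(1-a)H=a$. So the bias of (5) lies in $[-a\,b(x_1),\,a\,b(x_1)]$. Moreover,
$$a\,b(x_1)\le aK_*^P\,b(1)=K_*^{-q}b(1).$$
This proves the first half of (6).

Next, $\pi_1=a$ and $\pi_2+\pi_3=(1-a)K_*^q\,g(L)\,x_2^{-q}=1-a$. The total number of runs is an integer less than $(n-2)+3$, so it is at most $n$. Since $s(x_i)\le x_i^{-q}s(1)$,
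$$\operatorname{Var}\hat\theta^*\le\sum_i\frac{(w_i^*)^2x_i^{-2q}s(1)^2}{(n-2)\pi_i}=\frac{K_*^{-2q}s(1)^2}{n-2}\sum_i\pi_i=\frac{\rho\,s(1)^2}{n-2}.\qquad\square$$

All the lower bounds involving $\rho$ rest on the next lemma. Put
$$\omega=\frac q{P+q},\qquad \zeta=(1-\omega)K_*^q,\qquad \beta_0=\omega K_*^{-P},$$
$$\beta_2=\frac{\beta_0}{2H},\qquad \beta_1=\beta_0+\beta_2,\qquad \beta=\beta_1+\beta_2.$$
Since $1+1/H=1/a=K_*^{P+q}$, we have $\beta=\omega K_*^q$. Therefore
$$\beta+\zeta=\rho^{-1/2},\qquad 2\beta_1+\zeta=\rho^{-1/2}(1+\omega a).\tag{8}$$

**Lemma 1.** *There are positive $u_1,u_2\in\mathcal C$ with $u_i(1)=\beta_i$ such that $h=u_1-u_2$ satisfies*
$$|h(x)-1|\le\zeta x^{-q}\quad\text{for all }x>0.\tag{9}$$
*Moreover, $u_i(x)=\beta_ix^P$ for $x\le1$, and $h(x)=1-\zeta x^{-q}$ for all large $x$.*

**Proof.** We have $P\omega=q(1-\omega)$. For $C,G,y>0$, the weighted arithmetic-geometric mean inequality gives
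$$\beta_0Cy^P+\zeta Gy^{-q}=\omega C(y/K_*)^P+(1-\omega)G(y/K_*)^{-q}\ \ge\ (CG^{P/q})^\omega.\tag{10}$$
Let $u_2(x)=\beta_2x^P$ and $f_\pm(x)=1\pm\zeta x^{-q}+u_2(x)$. We need $u_1\in\mathcal C$ between $f_-$ and $f_+$. We use three facts.

(i) Taking $C=G=1$ in (10) gives $f_-(y)\le\beta_1y^P$, with equality at $y=K_*$.

(ii) For $\Lambda>1$, direct expansion gives
$$f_+(\Lambda y)-\Lambda^pf_-(y)=(\Lambda^p-1)\big[\beta_2c(\Lambda)y^P+\zeta g(\Lambda)y^{-q}-1\big].$$
This is nonnegative, by (10) with $C=c(\Lambda)/(2H)$ and $G=g(\Lambda)$, and by the definition of $H$.

(iii) For $x\le y$, we have $(x/y)^Pf_-(y)\le1+\beta_2x^P\le f_+(x)$.

Now define
$$u_1(x)=\sup_{y:\,f_-(y)>0}\ f_-(y)\min\{(x/y)^p,(x/y)^P\}.$$
By (ii) and (iii), $u_1\le f_+$. Each function under the supremum is a positive member of $\mathcal C$, so $u_1$ is too. Taking $y=x$ when $f_-(x)>0$ shows that $u_1\ge f_-$. This proves (9).

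By (i), $u_1(x)\le\beta_1x^P$. Taking $y=K_*$ gives equality for $x\le K_*$, and in particular for $x\le1$.

Finally, $f_-(y)/y^P$ is nonincreasing on $[K_*,\infty)$, because its derivative has the sign of $(K_*/y)^q-1$. The function $f_-(y)/y^p$ is bounded above on bounded sets by (i), is eventually increasing, and tends to infinity. So for large $x$ the supremum is attained at $y=x$, and $u_1(x)=f_-(x)$. $\square$

In the scalar lower bounds we take the noise to be $\sqrt n\,x^{-q}Z$, with $Z$ standard normal. The baseline then has $\mathrm{MSE}_0=b(1)^2+1$. A weighted estimator with weights $w_j$ at points $x_j$ has variance $\nu^2=n\sum_jw_j^2x_j^{-2q}$. By (9) and the Cauchy–Schwarz inequality,
$$\Big|\sum_jw_j\big(h(x_j)-1\big)\Big|\le\zeta\nu.\tag{11}$$

**Proof of Theorem 1, lower bound.** Let a weighted estimator have worst-case ratio $R<\infty$. Since $\theta$ is arbitrary, $\sum_jw_j=1$. Take $b=Cu_i$. Letting $C\to\infty$ gives $|\sum_jw_ju_i(x_j)|\le\sqrt R\,\beta_i$. Letting $C\to0$ gives $\nu\le\sqrt R$. By (11),
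$$1=\sum_jw_j\le\sum_jw_jh(x_j)+\zeta\nu\le\sqrt R\,(\beta_1+\beta_2+\zeta).$$
By (8), $R\ge\rho$. $\square$

**Proof of Corollary 1.** Let $\kappa=P-p$. For $\Lambda>1$,
$$\frac{c(\Lambda)}\kappa=\frac{(\Lambda^\kappa-1)/\kappa}{1-\Lambda^{-p}}\ge\frac{\log\Lambda}{1-\Lambda^{-p}}\ge\max\{\log\Lambda,\ 1/p\}.$$
Also $g\ge1$, and $g(\Lambda)\to\infty$ as $\Lambda\downarrow1$, locally uniformly in $p$. The minimizers of $cg^{P/q}/\kappa$ therefore stay in a compact subset of $(1,\infty)$, on which this function converges uniformly. Hence $H/\kappa\to H_0$. The exponent $2q/(P+q)$ differs from $2q/(q_1+q)$ by $O(\kappa)$, and $\kappa\log\kappa\to0$. The claim follows. $\square$

The same compactness argument shows that $H$ is continuous on $\{0<p<P<\infty\}$. So are $\rho$ and $\rho_-$.

**Proof of Corollary 2.** Condition on the pilot, apply (6) with the selected parameter as $\delta_0$, and take expectations. $\square$

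## Appendix B. Proofs for Section 5

We state the next two lemmas for vectors, so that they also serve Section 6. Let $V$ be a $k$-dimensional subspace of the output space. Let the noise be $\sqrt n\,x^{-q}Z$, with $Z$ standard normal on $V$, so that the baseline has total variance $k$. For a fixed $\theta_0$, a fixed function $b_0$ and a scalar function $h$, consider the models
$$\theta_t=\theta_0-t,\qquad b_t(x)=b_0(x)+t\,h(x),\qquad t\in V.\tag{12}$$

**Lemma 2.** *Let $h$ and $\zeta>0$ be any pair satisfying (9). For every procedure there is a randomized estimator $T$, based on one observation $Y\sim N(t,\zeta^{-2}I_k)$, such that for all $t$ the risk $E_t\|T-t\|^2$ is at most the procedure's MSE in model $t$.*

**Proof.** The mean output is $\theta_0+b_0(x)+t(h(x)-1)$. Subtract the known part and rescale. Run $j$ is then equivalent to observing
$$W_j=\gamma_jt+Z_j,\qquad \gamma_j=n^{-1/2}x_j^q\,(h(x_j)-1).$$
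The coefficient $\gamma_j$ is determined before run $j$ is made. We set $\gamma_j=0$ for unused runs. By (9), $\sum_{j\le n}\gamma_j^2\le\zeta^2$. Append one more observation of this form, with $\gamma_{n+1}^2=\zeta^2-\sum_{j\le n}\gamma_j^2$.

The likelihood ratio of the whole record under $t$, relative to $t=0$, is
$$\exp\big(\langle t,S\rangle-\zeta^2\|t\|^2/2\big),\qquad S=\sum_{j\le n+1}\gamma_jW_j.$$
So $S$ is sufficient. The likelihood ratio has mean one under $t=0$ for every $t$, which identifies the law of $S$ under $t=0$ as $N(0,\zeta^2I_k)$. Its law under $t$ is then $N(\zeta^2t,\zeta^2I_k)$.

By sufficiency, the procedure's estimate $\tilde\theta$ can be simulated from $Y=S/\zeta^2$ without knowing $t$. Let $T$ be the projection of $\theta_0-\tilde\theta$ onto $V$. $\square$

**Lemma 3.** *Let $Y\sim N(t,\zeta^{-2}I_k)$ and $\tau>0$, and put $\ell_k(\tau)=k\tau^2/(k+\zeta^2\tau^2)$. Every estimator of $t$ satisfies the following under squared error.*

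- *(a) If $k=1$, its average risk under $t\sim N(0,\tau^2)$ is at least $\ell_1(\tau)$.*
- *(b) If $k=1$, its worst risk over $|t|\le\tau$ is at least $\frac45\ell_1(\tau)$.*
- *(c) With $A_k=(\sqrt{k+2}+\sqrt2)^2$, its worst risk over $\|t\|\le\tau$ is at least*
$$\frac{k}{\zeta^2+A_k/\tau^2}\ \ge\ \frac k{A_k}\,\ell_k(\tau).$$

**Proof.** Part (a) is the normal Bayes risk.

Part (b) is the theorem of Donoho, Liu and MacGibbon (1990). It states that for a bounded normal mean, the linear minimax risk $\ell_1(\tau)$ is at most $1.25$ times the minimax risk.

For (c), we use the van Trees inequality (Gill and Levit 1995). For a compactly supported $C^1$ prior density $\varphi$, it bounds the Bayes risk below by $k^2/(k\zeta^2+J)$, where $J=E\|\nabla\log\varphi(t)\|^2$. Take $\varphi(t)\propto(1-\|t\|^2/\tau^2)_+^r$ with $r>1$. Then $U=\|t\|^2/\tau^2$ has the $\mathrm{Beta}(k/2,r+1)$ law, and
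$$\tau^2J=4r^2\,E\frac U{(1-U)^2}=\frac{kr(k+2r)}{r-1}.$$
At $r=1+\sqrt{(k+2)/2}$ this equals $kA_k$. The second inequality in (c) holds because $A_k\ge k$. $\square$

We will repeatedly use the following identity. For any $\lambda>0$,
$$\ell_k(\tau)=\frac{\lambda^2\tau^2+k}{(\lambda+\zeta)^2}\qquad\text{when }\ \tau^2=\frac k{\lambda\zeta}.\tag{13}$$

**Proof of Theorem 2.** *Part 1.* Use (12) with $h$ from Lemma 1 and $b_0=\tau(u_1+u_2)$. For $|t|\le\tau$,
$$b_t=(\tau+t)u_1+(\tau-t)u_2\in\mathcal C,\qquad 0\le b_t(1)\le2\beta_1\tau.$$
So $\mathrm{MSE}_0\le4\beta_1^2\tau^2+1$. Apply Lemmas 2 and 3(b), and (13) with $\lambda=2\beta_1$. The worst ratio over $|t|\le\tau$ is at least $\frac45(2\beta_1+\zeta)^{-2}$, which equals $\rho_-$ by (8).

*Part 2.* The bias of (5) is linear in $b$. Applying the bias bound in (6) to each component, together with the variance bound, gives the upper bound.

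For the lower bound, use (12) with $b_0=0$. For every real $t$, the bias has the two components $tu_1$ and $-tu_2$, so $\mathrm{MSE}_0^+=\beta^2t^2+1$. Suppose that a procedure has $\mathrm{MSE}_1\le R\,(\beta^2t^2+1)$ for all $t$. Averaging over $t\sim N(0,\tau^2)$ and using Lemmas 2 and 3(a) gives
$$\ell_1(\tau)\le R\,(\beta^2\tau^2+1).$$
By (13) with $\lambda=\beta$, and by (8), $R\ge\rho$. $\square$

**Proof of Remark 1.** Choose $\epsilon\in(0,1)$ with $\epsilon^q\le\zeta$. On $(0,\epsilon]$, replace $u_i(x)$ by $\beta_i\epsilon^P(x/\epsilon)^{q_1}$. The new functions lie in $\mathcal C$ and have the same values at 1. On $(0,\epsilon]$ we have $0\le h\le\beta_0<1$ and $\zeta x^{-q}\ge1$, so (9) still holds.

The proofs above use only these properties. Every bias appearing in them is now a nonzero multiple of $x^{q_1}$ near zero. The one exception is $t=0$ in part 2, which has prior probability zero. $\square$

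**Proof of Proposition 1.** The baseline has ratio 1, so only the lower bound needs proof.

Suppose $p=0$. For $\epsilon\in(0,1)$, let $h(x)=\min\{x/\epsilon,1\}^P$. Then (9) holds with $\zeta=\epsilon^q$. The bias $th$ is admissible for every real $t$, and it has $\mathrm{MSE}_0=t^2+1$. Lemmas 2 and 3(a), and (13) with $\lambda=1$, give $R_n^{\rm all}\ge(1+\epsilon^q)^{-2}$. Let $\epsilon\to0$.

Suppose instead that the second condition in (4) is removed. Let
$$h(x)=\mathbf 1\{x>1\},\qquad u_2(x)=p\,x^{p+1}h(x),\qquad u_1=u_2+h.$$
Both $u_i(x)/x^p$ are nondecreasing, since $px+x^{-p}$ increases on $(1,\infty)$. Also (9) holds with $\zeta=1$. For $|t|\le\tau$, the bias $(\tau+t)u_1+(\tau-t)u_2$ is admissible and vanishes at $x=1$, so $\mathrm{MSE}_0=1$. Lemmas 2 and 3(c) give $R_n^{\rm all}\ge1/(1+A_1/\tau^2)$. Let $\tau\to\infty$. $\square$

For Theorem 3 we combine hard instances for infinitely many budgets into one model. Fix $p<p'<q_1<P'<P$. For the rest of this appendix, $u_1,u_2,h,\zeta,\beta_1,\beta_2,\beta$ are the objects of Lemma 1 for the interval $[p',P']$.

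Let the noise be $\delta^{-q}Z$. Write $\delta_{0,n}$ for the baseline parameter at budget $n$. The standard deviation of the baseline is
$$\sigma_n=n^{-1/2}\delta_{0,n}^{-q}=d^{-(q_1+q)}\,\delta_{0,n}^{q_1}.$$
Measuring outputs in units of $\sigma_n$, and parameters in units of $\delta_{0,n}$, recovers the normalization used above.

**Lemma 4.** *Fix a sequence of procedures and numbers $\tau,R_0>0$. Suppose that, for all large $n$, every normalized scalar family (12) with $b_0(1)=\tau\beta$ contains a model with $|t|\le\tau$ whose ratio at budget $n$ exceeds $R_0$. Then a single model with bias in $\mathcal C(p,P)$ has ratio above $R_0$ for infinitely many $n$.*

**Proof.** *Step 1: a distance between models.* For two models with mean functions $\mu=\theta+b$ and $\mu'=\theta'+b'$, put
$$D=|\theta-\theta'|+\sup_{\delta>0}\delta^q|\mu(\delta)-\mu'(\delta)|.$$
For any procedure with $n$ runs, the Kullback–Leibler divergence between the two laws is at most $nD^2/2$. The expected truncated squared error is therefore continuous in $D$. Hence $\mathrm{MSE}_1$, its supremum over truncation levels, is lower semicontinuous. Since $\mathrm{MSE}_0$ is continuous and positive, the set $O_n$ of models whose ratio at budget $n$ exceeds $R_0$ is open.

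*Step 2: inserting one hard instance.* Call a model *interior* if its bias is positive and lies in $\mathcal C(p'',P'')$ for some $p<p''<P''<P$. We claim that every neighborhood of an interior model $(\theta,b)$ contains an interior model in $O_n$, for all large $n$.

Let $\Delta=\min\{p'-p,\,P-P'\}$. Choose $X>1$ such that
$$h(x)=1-\zeta x^{-q}\in[0,1]\ \text{ for }x\ge X,\qquad (u_1+u_2)(X)>2(P+q)/\Delta.$$
Fix a small $\delta^\circ\in(0,1)$. For large $n$, define a continuous function $\tilde b$ in three pieces:

- on $(0,X\delta_{0,n}]$, let $\tilde b(\delta)=\sigma_n\tau\,(u_1+u_2)(\delta/\delta_{0,n})$;
- on $[\delta^\circ,\infty)$, let $\tilde b=b$;
- in between, let $\tilde b$ be the pure power joining the two endpoint values.

Since $\sigma_n$ is a constant multiple of $\delta_{0,n}^{q_1}$, the exponent of the middle piece tends to $q_1$. It therefore lies in $[p',P']$ for large $n$.

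For $|t|\le\tau$, consider the model with target $\theta-\sigma_nt$ and bias $\tilde b(\delta)+\sigma_nt\,h(\delta/\delta_{0,n})$. After normalization, these models form a family (12) with $b_0(1)=\tau\beta$. By hypothesis, one of them lies in $O_n$.

We check that they are all interior. On the first piece, the bias is a nonzero nonnegative combination of rescaled $u_1$ and $u_2$, so its local order lies in $[p',P']$.

On the other two pieces, $0\le h\le1$ and $0\le xh'(x)\le q$. Since $\tilde b$ is increasing,
$$\eta(\delta):=\frac{\sigma_n\tau}{\tilde b(\delta)}\le\frac1{(u_1+u_2)(X)}<\frac12.$$
Adding $\sigma_nth$ thus keeps the bias positive. It changes the local order by at most $(P+q)\eta/(1-\eta)\le2(P+q)\eta$. On the middle piece this is bounded by a constant smaller than $\Delta$. On the last piece it tends to zero uniformly as $n\to\infty$. So the models are interior for large $n$.

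It remains to bound their distance from $(\theta,b)$. The targets differ by at most $\sigma_n\tau$. For $\delta\ge\delta^\circ$, (9) gives $\delta^q|\mu-\mu'|\le\tau\zeta n^{-1/2}$. For $\delta<\delta^\circ$, both biases are positive and increasing, so $\delta^q|\mu-\mu'|\le b(\delta^\circ)+2\sigma_n\tau$. Since $b(\delta^\circ)\to0$ as $\delta^\circ\to0$, the claim follows.

*Step 3: passing to the limit.* Start from $\theta=0$ and $b(\delta)=\delta^{q_1}$. By Steps 1 and 2, we can choose budgets $n_1<n_2<\cdots$ and nested closed balls, centered at interior models, such that the $i$th ball lies in $O_{n_i}$ and the radii tend to zero. The centers converge in $D$ to a model that lies in every ball. Its bias is a pointwise limit of members of $\mathcal C(p,P)$, so it belongs to $\mathcal C(p,P)$. $\square$

**Proof of Theorem 3.** By (6), the estimator (5) makes (7) at most $\rho$. Let $\rho'$ and $\rho'_-$ be the constants for $[p',P']$.

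The risk bound in the proof of Theorem 2, part 1, depends on $b_0$ only through $b_0(1)=\tau\beta$. So for any sequence of procedures, Lemma 4 applies with $\tau^2=1/(2\beta_1\zeta)$ and any $R_0<\rho'_-$. Hence (7) is at least $\rho'_-$.

Now take a sequence of weighted estimators for which (7) equals $R<\infty$. Their normalized variances $\nu_n^2$ do not depend on $\theta$ or $b$. The model $b=0$ gives $\limsup_n\nu_n\le\sqrt R$.

In a family (12), the bias of the estimator is affine in $t$. By (11), its slope is
$$1+\sum_jw_j\big(h(x_j)-1\big)\ \ge\ 1-\zeta\nu_n.$$
If $b_0(1)=\tau\beta$, then $b_\tau(1)=2\tau\beta_1$ and $b_{-\tau}(1)=2\tau\beta_2$. If both endpoint models had ratio at most $R_0$, subtracting the estimator's two biases would give
$$2\tau(1-\zeta\nu_n)\le\sqrt{R_0}\,\big[(2\tau\beta_1+1)+(2\tau\beta_2+1)\big].$$
Thus the hypothesis of Lemma 4 holds whenever $\sqrt{R_0}\,(\beta+1/\tau)<1-\zeta\sqrt R$, and the lemma then gives $R\ge R_0$. It follows that
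$$\sqrt R\,(\beta+1/\tau)\ \ge\ 1-\zeta\sqrt R\qquad\text{for every }\tau>0.$$
Letting $\tau\to\infty$ and using (8) gives $R\ge\rho'$.

Finally, let $[p',P']$ increase to $[p,P]$, and use the continuity noted in Appendix A. $\square$

## Appendix C. Proof for Section 6

**Proof of Theorem 4.** The estimator (5) has scalar weights, so it does not depend on the basis. Apply the bias bound in (6) to each coordinate in the basis of Assumption 2, and sum. The variance computation is unchanged. This proves the upper bound.

For the lower bound, let $1\le k\le m-1$. Choose a $k$-dimensional subspace $V$ and a vector $z\perp V$ with $\|z\|=\tau$. Put $\chi=\sqrt{\beta_2/\beta_1}$, where the constants again refer to $[p,P]$. Use (12) with $b_0=(\chi u_1+\chi^{-1}u_2)\,z$, so that
$$b_t=u_1\,\xi_1+u_2\,\xi_2,\qquad \xi_1=\chi z+t,\qquad \xi_2=\chi^{-1}z-t.$$

For $\|t\|\le\tau$, we have $\langle\xi_1,\xi_2\rangle=\tau^2-\|t\|^2\ge0$. Gram–Schmidt orthogonalization starting from $\xi_1,\xi_2$ therefore gives an orthonormal basis in which both vectors have nonnegative coordinates. In that basis, each coordinate of $b_t$ is a nonnegative combination of $u_1$ and $u_2$. So Assumption 2 holds. Moreover,
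$$\|b_t(1)\|^2=4\beta_1\beta_2\tau^2+(\beta_1-\beta_2)^2\|t\|^2\le\beta^2\tau^2,$$
and hence $\mathrm{MSE}_0\le\beta^2\tau^2+k$.

Choose $\tau^2=k/(\beta\zeta)$. By (8) and (13), $\ell_k(\tau)=\rho\,(\beta^2\tau^2+k)$. With $k=1$, Lemmas 2 and 3(b) give $R^{\rm all}_{n,m}\ge\frac45\rho$. With $k=m-1$, Lemmas 2 and 3(c) give $R^{\rm all}_{n,m}\ge(m-1)\rho/A_{m-1}$. $\square$
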